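\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{On the Value of Foresight in the Bail-Out Optimal Dividend Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much foresight can add to the optimal value of the bail-out dividend problem when the dividend rate is bounded by $\delta$. Let $q$ be the discount rate and $\beta>1$ the unit cost of capital. For every c\`adl\`ag surplus process with finite expected injection costs, knowing the entire future adds at most $(\delta/q)(\beta-1)\beta^{-\beta/(\beta-1)}$. Cram\'er--Lundberg processes with large claims show that this constant cannot be lowered. More generally, we find the best constant, over all such surplus processes, for extending the foresight from any given length to any greater one. We also obtain the exact minimax regret of dividend rules that use no probabilistic model.
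\end{abstract}

\section{Introduction}

In the bail-out version of de Finetti's problem, shareholders receive dividends and must cover every deficit at a cost of $\beta>1$ per unit. All payments are discounted at a rate $q>0$. P\'erez, Yamazaki and Yu \cite{PYY} solved this problem for a spectrally negative L\'evy surplus when the dividend rate is bounded by a constant $\delta$. They proved that it is optimal to pay at the full rate above a threshold $b^*$ and to inject capital at zero, and they expressed the optimal value $v_{b^*}$ through scale functions.

We ask how far this value can be improved by information. The manager in \cite{PYY} knows the law of the surplus exactly and sees none of its future. An insurer, however, often learns of a claim some time before paying it, and seldom knows the L\'evy measure. We therefore study the gain from seeing the surplus $w$ units of time ahead, and the loss from having no model.

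Earlier extensions of \cite{PYY} have changed the dynamics or the constraint. The problem without a rate bound goes back to Avram et al.\ \cite{APP}, and the dual model with a rate bound is treated in \cite{PY}. Noba \cite{Noba} allows two-sided jumps, Noba et al.\ \cite{NPY} allow regime switching, and \cite{RRS,GMRR} treat Brownian and diffusion models in which injections may be optional. Each of these works optimizes over non-anticipating strategies in a given model. We know of no earlier sharp bound on the value of foresight in this problem.

Write $V_w$ for the optimal value with foresight $w\in[0,\infty]$, so that $V_0=v_{b^*}(x)$ in the setting of \cite{PYY}. We prove that every c\`adl\`ag surplus process with finite expected injection costs satisfies
\begin{equation}\label{intro}
V_w-V_0\le \frac{\delta}{q}\,(e^{h}-1)\,e^{-\beta h/(\beta-1)},\qquad h=\min\{qw,\log\beta\}.
\end{equation}
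The bound is sharp within the class of \cite{PYY}, for all $w$, $\beta$, $q$, $\delta$ and every initial capital. It is approached when claims arrive at the Poisson rate $q/(\beta-1)$ and their sizes are scaled up. These models have negative mean, which \cite{PYY} permits.

Inequality \eqref{intro} is the case $u=0$ of Theorem \ref{main}, which gives the best bound on $V_w-V_u$ for all $u<w$. For $u>0$ our extremal examples are renewal risk processes. The rate bound is essential here. Without it the problem is homogeneous in the surplus, and any positive gain can be scaled up at will.

The proof works path by path, so it also measures the loss from having no model. For each $\varepsilon>0$, one non-anticipating rule comes within
\[
\frac{\delta}{q}(\beta-1)\beta^{-\beta/(\beta-1)}+\varepsilon
\]
of the optimum in hindsight on every path with finite injection cost, and no rule has a smaller constant (Theorem \ref{minimax}). The rule raises the dividend rate exponentially with the time since the last injection. In comparison, every fixed threshold has a worst-case loss of at least $(\delta/q)(\beta-1)$, even when it is measured only against $v_{b^*}$ in the models of \cite{PYY}. This is more than $e$ times as much.

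The argument has two steps.
\begin{itemize}
\item[(1)] We introduce \emph{clock strategies}, which follow a payment schedule that restarts at each injection. We bound their loss against any competitor, on any step path, by a sum over the cycles between injections. Each term depends only on the start and length of its cycle.
\item[(2)] We select the schedule that makes the loss per unit of discounted time the same for all sufficiently long cycles. We then construct a risk process against which this schedule is asymptotically a best response.
\end{itemize}

Several ideas come from elsewhere. Additive comparisons between a prophet and a gambler were developed for optimal stopping by Hill and Kertz \cite{HK}, and foresight of fixed length was studied for stopping by Ernst et al.\ \cite{ERZ}. Pairing an exponential equalizing strategy with an exponential worst case is familiar from randomized ski rental \cite{KMMO}; see \cite{EKL} for a version with interest. Lu and Chen \cite{LC} add a look-ahead window in a server provisioning problem, and observe that information beyond a break-even horizon is useless. The same happens here.

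The works \cite{KMMO,EKL,LC} bound cost ratios, and \cite{LC} splits the system into one rental problem per unit. In our problem all units of capital compete for the same payout capacity. The main difficulty is therefore step (1): a strategy that falls behind for lack of capital cannot catch up at will, and its competitor may itself have only finite foresight.

Section \ref{sec_prelim} formulates the problem. Section \ref{sec_clock} defines clock strategies and proves the pathwise estimate, and Section \ref{sec_select} selects the schedule. The main theorems are stated and proved in Section \ref{sec_verify}, which also gives a formula for $V_\infty$ in any given model. Sections \ref{sec_num} and \ref{sec_conc} contain numerical values and conclusions.

\section{Preliminaries}\label{sec_prelim}

\subsection{Surplus Paths}
Fix $q>0$, $\delta>0$ and $\beta>1$. Let $\mathcal D$ be the set of c\`adl\`ag paths $X:[0,\infty[\,\to\mathbb R$ such that $\int_0^\infty e^{-qt}\sup_{r\le t}X_r^-\,\diff t<\infty$. A \emph{dividend path} is a function $L$ with $L_0=0$ and $0\le L_t-L_s\le\delta(t-s)$ for $s\le t$. The smallest nonnegative nondecreasing $R$ with $X-L+R\ge0$ is
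\[
R^L_t:=\sup_{r\le t}\,(L_r-X_r)^+ .
\]
It is also the cheapest, because $\int_{[0,\infty[}e^{-qt}\diff R_t=q\int_0^\infty e^{-qt}R_t\,\diff t$ when $R_{0-}=0$. The net present value (NPV) of $L$ and the optimum in hindsight are therefore
\[
J(L;X):=q\int_0^\infty e^{-qt}\big(L_t-\beta R^L_t\big)\diff t,\qquad J^*(X):=\sup_L J(L;X).
\]

A \emph{step path} is a piecewise constant element of $\mathcal D$ with finitely many jumps in each bounded interval. Given $X\in\mathcal D$ and $\varepsilon>0$, set $t_0:=0$,
\[
t_{j+1}:=\inf\{t>t_j:\ |X_t-X_{t_j}|\vee|X_{t-}-X_{t_j}|\ge\varepsilon\},
\]
and $X^\varepsilon:=X_{t_j}$ on $[t_j,t_{j+1}[$. The $t_j$ are stopping times of the filtration generated by $X$, and they increase to infinity because $X$ is c\`adl\`ag. Thus $X^\varepsilon$ is a step path, $X^\varepsilon_t$ is a measurable function of $(X_r)_{r\le t}$, and $|X-X^\varepsilon|\le\varepsilon$. In particular,
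\begin{equation}\label{approx}
|J(L;X)-J(L;X^\varepsilon)|\le\beta\varepsilon\quad\text{for every dividend path }L.
\end{equation}

\subsection{Bail-Out Optimal Dividend with Foresight}
A \emph{surplus process} is a c\`adl\`ag process $X$, adapted to a filtration $(\mathcal F_t)$, that satisfies the following condition.

\begin{assump}\label{ass}
$\E\int_0^\infty e^{-qt}\sup_{r\le t}X_r^-\,\diff t<\infty$.
\end{assump}

If this fails, every strategy has expected NPV $-\infty$. For $w\in[0,\infty]$, let $\mathcal A_w$ be the set of random dividend paths $L$ such that $L_t$ is $\mathcal F_{t+w}$-measurable for all $t$. The value with foresight $w$ is
\[
V_w=V_w(X):=\sup_{L\in\mathcal A_w}\E\,J(L;X).
\]

Let $\mathcal S_x$ be the class of models in \cite{PYY} with initial capital $x\ge0$. These are the spectrally negative L\'evy processes with finite mean, with their natural filtrations, whose drift exceeds $\delta$ if they have bounded variation. For such a model, $v_b(x)$ denotes the expected NPV of the refraction-reflection strategy, which pays at rate $\delta$ exactly when the controlled surplus exceeds $b$. Theorem 5.1 of \cite{PYY} states that $V_0=v_{b^*}(x)$ for an explicit $b^*\in[0,\infty[$. We need this result only to identify $V_0$.

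A \emph{rule with foresight $u$} is a map $\Gamma$ from $\mathcal D$ to dividend paths such that $\Gamma(X)_t$ is a measurable function of $(X_r)_{r\le t+u}$. It involves no probabilistic model. Its regret is
\[
\operatorname{Reg}(\Gamma):=\sup_{X\in\mathcal D}\big[J^*(X)-J(\Gamma(X);X)\big].
\]

\begin{remark}[Normalization]\label{scaling}
Replace $X_t$ and $L_t$ by $(q/\delta)X_{t/q}$ and $(q/\delta)L_{t/q}$. This gives the problem with $q=\delta=1$, multiplies every NPV by $q/\delta$, and changes foresight $w$ into $qw$. \emph{We take $q=\delta=1$ in Sections \ref{sec_clock} and \ref{sec_select} and in all proofs.}
\end{remark}

\section{Clock Strategies}\label{sec_clock}

In this section and the next, fix $0\le u<w\le\infty$ with $u<\log\beta$, and put
\begin{equation}\label{param}
\gamma:=\beta e^{-u}>1,\qquad h:=\min\{w,\log\beta\}-u\ \in\ ]0,\log\gamma].
\end{equation}
A \emph{schedule} is a measurable function $p:[0,\infty[\,\to[0,1]$ with $p=1$ on $[h,\infty[$. Write
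\[
P(t):=\int_0^tp(r)\,\diff r,\qquad Q(t):=t-P(t).
\]
The function $Q$ is nonnegative, nondecreasing, and constant on $[h,\infty[$.

Fix a schedule, a step path $X$ and a competing dividend path $L'$. We construct the \emph{clock strategy} $L$ cycle by cycle, and write $R:=R^L$ and $R':=R^{L'}$. The first cycle starts at time $0$. Suppose that a cycle starts at $s$ and that $L$ is defined on $[0,s]$. For $t\ge0$, let
\begin{align*}
\Lambda'_t&:=L'_{s+t}-L'_s,\\
B_t&:=\min_{t\le r\le t+u}X_{s+r}-L_s+R_s,\\
K_t&:=\begin{cases}\Lambda'_{(t-h)^+}+P(h),&\text{if }h<\log\gamma,\\ \infty,&\text{if }h=\log\gamma.\end{cases}
\end{align*}
The strategy follows the schedule subject to the two ceilings $B$ and $K$. The first keeps it from paying out capital that it knows will be needed. The second keeps it from running too far ahead of the competitor, whom it observes with delay $h$. Formally, let
\begin{equation}\label{Lambda}
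\Lambda_t:=\min\Big\{P(t),\ \inf_{r\le t}\big[B_r\wedge K_r+P(t)-P(r)\big]\Big\},\qquad\Lambda_{0-}:=0,
\end{equation}
and $\tau:=\inf\{t\ge0:B_t<\Lambda_{t-}\}$.

The function $B$ is right-continuous and piecewise constant, and $K$ is continuous and nondecreasing. By \eqref{Lambda}, we have $\Lambda\le B\wedge K$ and $\Lambda_t=\Lambda_{t-}\wedge B_t$, and $0\le\diff\Lambda\le\diff P$ between the jumps of $B$. Hence $\Lambda$ is continuous on $[0,\tau[$ and
\begin{equation}\label{rate}
0\le\diff\Lambda_t\le\diff P(t)\quad\text{on }[0,\tau[ .
\end{equation}
Payments stop at $\tau$, so we redefine $\Lambda_t:=\Lambda_{\tau-}$ for $t\ge\tau$. We set $L_{s+t}:=L_s+\Lambda_t$ until the cycle ends at time $s+\zeta$, where
\[
\zeta:=\inf\{t\ge0:X_{s+t}-L_s-\Lambda_t+R_s<0\}.
\]
There are three cases.
\begin{itemize}
\item[(a)] If $\tau=0$, then $B_0<0\le X_s-L_s+R_s$. Nothing is paid, and $0<\zeta\le u$.
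\item[(b)] If $0<\tau<\infty$, then $B_\tau<\Lambda_{\tau-}\le B_{\tau-}$. No deficit occurs before $s+\tau+u$, and the minimum defining $B_\tau$ is attained at $r=\tau+u$. Hence $\zeta=\tau+u$.
\item[(c)] If $\tau=\infty$, then $\Lambda\le B$ forever and $\zeta=\infty$.
\end{itemize}
A finite cycle ends at a jump of $X$, so the cycles do not accumulate and $L$ is a dividend path on $[0,\infty[$. The injections satisfy
\begin{equation}\label{Rcycle}
R=R_s\ \text{ on }[s,s+\zeta[,\qquad R_{s+\zeta}=L_{s+\zeta}-X_{s+\zeta}\ \text{ if }\zeta<\infty.
\end{equation}

\begin{remark}\label{adapted}
By construction, $L_t$ is a measurable function of $X$ on $[0,t+u]$ and $L'$ on $[0,(t-h)^+]$. If $w\ge\log\beta$, then $h=\log\gamma$ and $L$ does not depend on $L'$.
\end{remark}

For $0\le\tau<\infty$, define
\begin{equation}\label{F}
F(\tau):=\int_0^{(\tau-h)^+}\big(e^{-t}-\gamma e^{-\tau}\big)\diff t-\int_0^\tau\big(e^{-t}-\gamma e^{-\tau}\big)p(t)\,\diff t .
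\end{equation}
This is the loss in a particular cycle of length $\tau+u$. In it, neither ceiling binds, the competitor pays at the full rate until $(\tau-h)^+$, and all dividends must be injected back at the end. The next lemma rests on the fact that no other cycle of the same length is worse.

\begin{lemma}\label{pathwise}
Suppose that $C\ge0$ and $F(\tau)\le C(1-e^{-\tau-u})$ for all $\tau>0$. Then, for every step path $X$ and every dividend path $L'$, the clock strategy satisfies
\[
J(L';X)-J(L;X)\le C.
\]
\end{lemma}

\begin{proof}
Let $\Delta:=L'-L$. For a cycle starting at $s$, put
\[
D_t:=\Lambda'_t-\Lambda_t=\Delta_{s+t}-\Delta_s\quad(t\le\zeta),\qquad M_t:=\sup_{r\le t}\,(\Lambda'_r-B_r)^+\quad(t<\tau).
\]

Step (i): We split the loss over the cycles. We have $R'_s\ge R_s+\Delta_s$. For $s=0$ this is an equality, and for $s>0$ it follows from $R'_s\ge L'_s-X_s$ and \eqref{Rcycle}. Moreover, for $r\le t<\tau$,
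\[
R'_{s+t+u}\ge L'_{s+r}-\min_{r\le y\le r+u}X_{s+y}=R_s+\Delta_s+\Lambda'_r-B_r .
\]
Since $R$ is constant during the cycle, we obtain
\[
(R'-R)_{s+t}\ge\Delta_s\quad(t<\zeta),\qquad (R'-R)_{s+t+u}\ge\Delta_s+M_t\quad(t<\tau).
\]
Using $\beta e^{-u}\ge1$ and $M\ge0$, and then integrating by parts, we get
\begin{align}
&\int_s^{s+\zeta}e^{-t}\big[\Delta_t-\beta(R'_t-R_t)\big]\diff t\notag\\
&\qquad\le e^{-s}\Big[\int_0^\zeta e^{-t}D_t\,\diff t-(\beta-1)(1-e^{-\zeta})\Delta_s-\int_0^\tau e^{-t}M_t\,\diff t\Big]\notag\\
&\qquad=e^{-s}\rho+(\beta-1)\big(e^{-s-\zeta}\Delta_{s+\zeta}-e^{-s}\Delta_s\big),\label{split}
\end{align}
where
\[
\rho:=\int_0^\zeta\big(e^{-t}-\beta e^{-\zeta}\big)\diff D_t-\int_0^\tau e^{-t}M_t\,\diff t .
\]
Terms containing $e^{-\zeta}$ are read as zero if $\zeta=\infty$. Because $|\Delta_t|\le t$, the last term of \eqref{split} sums to zero over the cycles. The numbers $e^{-s}(1-e^{-\zeta})$ sum to one. It therefore suffices to prove that
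\begin{equation}\label{goal}
\rho\le C(1-e^{-\zeta}).
\end{equation}

Step (ii): We show that
\begin{equation}\label{lag}
D_t-M_t\le Q(t),\qquad t<\tau .
\end{equation}
Subtract each term of the minimum in \eqref{Lambda} from $\Lambda'_t$. The first gives $\Lambda'_t-P(t)\le Q(t)$. For $r\le t$, the bound $\Lambda'_t\le\Lambda'_r+t-r$ gives
\[
\Lambda'_t-\big[B_r\wedge K_r+P(t)-P(r)\big]\le\max\{\Lambda'_r-B_r,\ \Lambda'_r-K_r\}+Q(t)-Q(r).
\]
Here $\Lambda'_r-B_r\le M_t$ and $\Lambda'_r-K_r\le (r\wedge h)-P(h)\le Q(r)$. The right side is thus at most $M_t+Q(t)$, which proves \eqref{lag}.

Step (iii): We prove \eqref{goal}. In case (a), $D=\Lambda'$ is nondecreasing and $\beta e^{-\zeta}\ge\gamma>1$, so $\rho\le0$. In case (c), \eqref{lag} gives
\[
\rho=\int_0^\infty e^{-t}(D_t-M_t)\,\diff t\le\int_0^\infty e^{-t}Q(t)\,\diff t=\lim_{y\to\infty}F(y)\le C .
\]
In case (b), let $\sigma:=(\tau-h)^+$. We have $\beta e^{-\zeta}=\gamma e^{-\tau}\ge e^{-\sigma}$, because $h\le\log\gamma$. The payments of the competitor after $\sigma$ therefore contribute a nonpositive amount to $\rho$, and so does $M$ on $[\sigma,\tau[$. Dropping both and integrating by parts on $[0,\sigma]$ gives
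\begin{align}
\rho&\le\int_0^\sigma(e^{-t}-\gamma e^{-\tau})\,\diff\Lambda'_t-\int_0^\tau(e^{-t}-\gamma e^{-\tau})\,\diff\Lambda_t-\int_0^\sigma e^{-t}M_t\,\diff t\notag\\
&=\int_0^\sigma e^{-t}(D_t-M_t)\,\diff t+\int_\sigma^\tau(e^{-\sigma}-e^{-t})\,\diff\Lambda_t+(\gamma e^{-\tau}-e^{-\sigma})(\Lambda_\tau-\Lambda'_\sigma).\label{three}
\end{align}
The same identity, with $(t,P(t),0)$ in place of $(\Lambda'_t,\Lambda_t,M_t)$, reads
\begin{equation}\label{threeF}
F(\tau)=\int_0^\sigma e^{-t}Q(t)\,\diff t+\int_\sigma^\tau(e^{-\sigma}-e^{-t})\,\diff P(t)+(\gamma e^{-\tau}-e^{-\sigma})(P(\tau)-\sigma).
\end{equation}
The first two terms of \eqref{three} are bounded by those of \eqref{threeF}, by \eqref{lag} and \eqref{rate}. In the third term the coefficient $\gamma e^{-\tau}-e^{-\sigma}$ is nonnegative, and there are three possibilities.
\begin{itemize}
\item If $\tau\le h$, then $\sigma=0$ and $\Lambda_\tau\le P(\tau)$.
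\item If $\tau>h$ and $h<\log\gamma$, then $\Lambda_\tau\le K_\tau$, so $\Lambda_\tau-\Lambda'_\sigma\le P(h)=P(\tau)-\sigma$.
\item If $\tau>h=\log\gamma$, the coefficient is zero.
\end{itemize}
Hence $\rho\le F(\tau)\le C(1-e^{-\zeta})$.
\end{proof}

\section{Selection of the Candidate Schedule}\label{sec_select}

We now look for a schedule for which the hypothesis of Lemma \ref{pathwise} holds with equality on a half-line. Define
\[
k(t):=\frac{e^h-1}{\gamma-1}\exp\Big(-\frac{\gamma(h-t)}{\gamma-1}\Big),\qquad0\le t\le h .
\]
Then $(\gamma-1)k'=\gamma k$, and $0<k<1$ on $[0,h[$ because $e^h\le\gamma$. For $a\in[0,h]$, consider the schedule
\[
p_a(t):=\begin{cases}k(t),&a\le t<h,\\ 1,&\text{otherwise},\end{cases}
\]
and the functions
\[
f(a):=e^{-a}\big(1+(\gamma-1)k(a)\big)-1,\qquad\eta(a):=(\gamma-1)k(a)-\gamma a .
\]

\begin{lemma}\label{root}
The equation $f(a)=e^u\eta(a)$ has a unique solution $a^*$ in $[0,h[$, and $a^*=0$ if and only if $u=0$. Moreover, $0<f(a^*)\le e^h-1$.
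\end{lemma}

\begin{proof}
We have $f'(a)=-e^{-a}(1-k(a))$ and $\eta'(a)=-\gamma(1-k(a))$. Thus $g:=f-e^u\eta$ satisfies $g'(a)=(\beta-e^{-a})(1-k(a))>0$ on $[0,h[$. At the endpoints,
\[
g(0)=(1-e^u)(\gamma-1)k(0)\le0,\qquad g(h)=e^u(\gamma h-e^h+1)>0,
\]
where the last inequality follows from $e^h-1<he^h\le\gamma h$. This proves the claims about $a^*$. Finally, $f$ decreases strictly from $f(0)\le e^h-1$ to $f(h)=0$.
\end{proof}

Our candidate schedule is $p_{a^*}$, and our constant is
\begin{equation}\label{C}
C(u,w):=f(a^*)\quad\text{if }u<\log\beta,\qquad C(u,w):=0\quad\text{if }u\ge\log\beta .
\end{equation}
In particular,
\begin{equation}\label{C0}
C(0,w)=(e^h-1)e^{-\beta h/(\beta-1)}\ \text{ with }h=w\wedge\log\beta,\qquad C(0,\infty)=(\beta-1)\beta^{-\beta/(\beta-1)} .
\end{equation}

\begin{lemma}\label{equalizer}
For $p=p_{a^*}$, we have $F(\tau)\le C(u,w)(1-e^{-\tau-u})$ for all $\tau\ge0$, with equality for $\tau\ge a^*$.
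\end{lemma}

\begin{proof}
Write $a=a^*$ and $C=C(u,w)$. The function $F$ is absolutely continuous, and \eqref{F} gives, for almost every $\tau$,
\[
e^\tau F'(\tau)=(\gamma-1)p(\tau)-\gamma P(\tau)+1_{\{\tau>h\}}\big(e^h-\gamma+\gamma(\tau-h)\big).
\]
On $]a,h[$ the right side is constant, since $(\gamma-1)k'=\gamma k$. Its limit at $a$ is $\eta(a)$, and its limit at $h$ is $e^h-1-\gamma P(h)$. On $]h,\infty[$ the right side also equals $e^h-1-\gamma P(h)$. Hence $F'(\tau)=\eta(a)e^{-\tau}$ for almost every $\tau>a$.

For $\tau\le a$ we have $F(\tau)=(1+\gamma\tau)e^{-\tau}-1$. Consequently, for $\tau\ge a$,
\[
F(\tau)=F(a)+\eta(a)(e^{-a}-e^{-\tau})=f(a)-\eta(a)e^{-\tau}=C(1-e^{-\tau-u}).
\]
For $\tau\le a$, put
\[
H(\tau):=e^\tau\big[F(\tau)-C(1-e^{-\tau-u})\big]=1+\gamma\tau-(1+C)e^\tau+Ce^{-u}.
\]
Then $H(a)=0$ and $H'(\tau)\ge\gamma-(1+C)e^a=(\gamma-1)(1-k(a))>0$. Thus $H\le0$ on $[0,a]$.
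\end{proof}

\begin{remark}[Shape of the schedule]\label{shape}
For $u=0$ and $w=\infty$, the scheduled rate at time $t$ after the last injection is, in the original units,
\[
\delta\min\big\{1,\ (e^{qt}/\beta)^{\beta/(\beta-1)}\big\}.
\]
For $u>0$ the schedule is not monotone. It starts at the full rate, drops at $a^*$, and then rises again.
\end{remark}

\section{Verification of Optimality}\label{sec_verify}

We now show that the constant \eqref{C} is the best possible. The theorems and propositions of this section are stated in the original units.

The extremal models are as follows. Let $0\le u<w\le\infty$ with $qu<\log\beta$, and let $\gamma$ and $a^*$ be those of the pair $(qu,qw)$. Let $0=S_0<S_1<\cdots$ be a renewal sequence whose increments have the law of
\begin{equation}\label{renewal}
u+\frac{a^*+(\gamma-1)\mathbf e}{q},\qquad\mathbf e\text{ a standard exponential variable}.
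\end{equation}
Take any $x\ge0$, any $c>\delta$, and any i.i.d.\ strictly positive integrable claims $Z_i$, independent of $(S_i)$. Define
\begin{equation}\label{model}
X^{(n)}_t:=x+ct-n\sum_{i\ge1:\,S_i\le t}Z_i ,
\end{equation}
with its natural filtration. Assumption \ref{ass} holds because the expected number of claims grows at most linearly. If $u=0$, the claims arrive at the Poisson rate $q/(\beta-1)$ and $X^{(n)}\in\mathcal S_x$.

\begin{theorem}\label{main}
Let $0\le u<w\le\infty$.
\begin{itemize}
\item[(i)] Every surplus process satisfying Assumption \ref{ass} obeys
\[
0\le V_w-V_u\le\frac\delta q\,C(qu,qw).
\]
\item[(ii)] If $qu<\log\beta$, the models \eqref{renewal}--\eqref{model} satisfy
\[
\lim_{n\to\infty}\big[V_w(X^{(n)})-V_u(X^{(n)})\big]=\frac\delta q\,C(qu,qw).
\]
\end{itemize}
In particular, for every $x\ge0$ and with $h=\min\{qw,\log\beta\}$,
\[
\sup_{X\in\mathcal S_x}\big[V_w-v_{b^*}(x)\big]=\frac\delta q\,(e^h-1)\,e^{-\beta h/(\beta-1)} .
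\]
\end{theorem}

\begin{theorem}\label{minimax}
For every $u\in[0,\infty[$, the infimum of $\operatorname{Reg}(\Gamma)$ over all rules with foresight $u$ equals $(\delta/q)\,C(qu,\infty)$. For $u=0$ this is $(\delta/q)(\beta-1)\beta^{-\beta/(\beta-1)}$.
\end{theorem}

We first show that large claims make the problem linear. The next two lemmas use $q=\delta=1$. For $t\in[S_i,S_{i+1}[$, write $A_t:=t-S_i$ and $d_t:=S_{i+1}$, and let
\[
\Phi(L):=\int_0^\infty\big(e^{-t}-\beta e^{-d_t}\big)\diff L_t .
\]

\begin{lemma}\label{linear}
For the process \eqref{model}, with any renewal sequence $0=S_0<S_1<\cdots$,
\[
\E\big|J(L;X^{(n)})-J(0;X^{(n)})-\Phi(L)\big|\longrightarrow0\quad\text{as }n\to\infty,
\]
uniformly over all random dividend paths $L$.
\end{lemma}

\begin{proof}
Let $\nu_n:=\inf\{S_i:\ i\ge1,\ nZ_i<x+cS_i\}$. Then $\nu_n\to\infty$ almost surely. Since $c>1$, the function $L-X^{(n)}$ decreases between claims, and it is nonpositive before $S_1$. At a claim time $S_i<\nu_n$, the process $X^{(n)}$ is nonpositive and at its running minimum. Therefore $R^L_t=L_{S_i}-X^{(n)}_{S_i}$ on $[S_i,S_{i+1}[$. Applying this to $L$ and to the zero dividend path gives
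\[
R^L_t-R^0_t=L_{t-A_t},\qquad t<\nu_n .
\]
For every $t$, both sides lie in $[0,t]$. By Fubini's theorem, $\int_0^\infty e^{-t}L_{t-A_t}\diff t=\int_0^\infty e^{-d_t}\diff L_t$. The expectation in the lemma is thus at most $\beta\,\E\int_{\nu_n}^\infty te^{-t}\diff t$, which tends to zero.
\end{proof}

\begin{lemma}\label{gap}
For the renewal sequence \eqref{renewal},
\[
\sup_{L\in\mathcal A_w}\E\,\Phi(L)-\sup_{L\in\mathcal A_u}\E\,\Phi(L)\ge C(u,w).
\]
\end{lemma}

\begin{proof}
Each $L\in\mathcal A_u$ has an $\mathcal F_{t+u}$-measurable density $\ell_t\in[0,1]$, for example its upper left derivative. Hence
\[
\E\,\Phi(L)=\E\int_0^\infty\ell_t\,\E\big[e^{-t}-\beta e^{-d_t}\,\big|\,\mathcal F_{t+u}\big]\diff t .
\]
On $\{d_t\le t+u\}$ the conditional expectation is negative, since $\gamma>1$. On $\{d_t>t+u\}$, lack of memory shows that $d_t-t-u$ has the conditional law of $(a^*-A_t)^++(\gamma-1)\mathbf e$. As $\E\,e^{-(\gamma-1)\mathbf e}=1/\gamma$, the conditional expectation on this event is
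\[
e^{-t}\big(1-e^{-(a^*-A_t)^+}\big).
\]
It is positive when $A_t<a^*$ and zero otherwise. Since $p_{a^*}=1$ on $[0,a^*[$, the supremum over $\mathcal A_u$ is attained by the strategy $L$ with density
\[
\ell_t=p_{a^*}(A_t)\,1_{\{d_t>t+u\}} .
\]

The strategy $L'$ with density $1_{\{d_t>t+u+h\}}$ belongs to $\mathcal A_w$, because $u+h\le w$. Put $\tau_i:=S_{i+1}-S_i-u\ge a^*$. By \eqref{F} and the equality in Lemma \ref{equalizer}, almost surely,
\[
\Phi(L')-\Phi(L)=\sum_{i\ge0}e^{-S_i}F(\tau_i)=C(u,w)\sum_{i\ge0}\big(e^{-S_i}-e^{-S_{i+1}}\big)=C(u,w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The first inequality holds because $\mathcal A_u\subset\mathcal A_w$. Suppose that $u<\log\beta$, and let $L'\in\mathcal A_w$. Let $L$ be the clock strategy for the step path $X^\varepsilon$, the competitor $L'$ and the schedule $p_{a^*}$.

We check that $L\in\mathcal A_u$ using Remark \ref{adapted}. If $w<\log\beta$, then $h=w-u$, so $L'$ on $[0,(t-h)^+]$ is $\mathcal F_{t+u}$-measurable. Otherwise $L$ does not depend on $L'$. Lemmas \ref{pathwise} and \ref{equalizer}, together with \eqref{approx}, now give
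\begin{equation}\label{final}
J(L';X)-J(L;X)\le C(u,w)+2\beta\varepsilon .
\end{equation}
Taking expectations and letting $\varepsilon\downarrow0$ proves the bound.

If $u\ge\log\beta$, take $u'<\log\beta$. The case just proved and Lemma \ref{root} give $V_w-V_u\le V_\infty-V_{u'}\le\beta e^{-u'}-1$. This tends to zero as $u'\uparrow\log\beta$.

(ii) The filtration of $X^{(n)}$ does not depend on $n$. By Lemmas \ref{linear} and \ref{gap}, the lower limit is at least $C(u,w)$. By (i), the upper limit is at most $C(u,w)$. The last assertion is the case $u=0$, by \eqref{C0} and $V_0=v_{b^*}(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
Let $u<\log\beta$ and $w=\infty$. The clock strategy for $X^\varepsilon$ does not depend on $L'$, so it defines a rule with foresight $u$. Inequality \eqref{final} holds for all $X\in\mathcal D$ and all $L'$. The regret of this rule is therefore at most $C(u,\infty)+2\beta\varepsilon$.

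Conversely, any rule $\Gamma$ with foresight $u$ yields a strategy $\Gamma(X^{(n)})\in\mathcal A_u$. Hence $V_\infty(X^{(n)})\le V_u(X^{(n)})+\operatorname{Reg}(\Gamma)$, and Theorem \ref{main}(ii) gives $\operatorname{Reg}(\Gamma)\ge C(u,\infty)$.

For $u\ge\log\beta$, use the rules with foresight $u'\uparrow\log\beta$ and $\varepsilon\downarrow0$. Their regrets tend to zero.
\end{proof}

The same family of models shows that no refraction-reflection strategy with a fixed threshold attains the minimax regret.

\begin{proposition}\label{threshold}
For all $b,x\in[0,\infty[$,
\[
\sup_{X\in\mathcal S_x}\big[v_{b^*}(x)-v_b(x)\big]\ge\frac\delta q(\beta-1)>e\,\frac\delta q\,C(0,\infty).
\]
\end{proposition}

\begin{proof}
Take \eqref{model} with Poisson arrivals of rate $\lambda>1/(\beta-1)$, and let $L$ be the dividends of the strategy with threshold $b$. They are paid at the full rate whenever $A_t>b/c$. Since $\E[e^{-d_t}|\mathcal F_t]=e^{-t}\lambda/(1+\lambda)$,
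\[
-\E\,\Phi(L)=\Big(\frac{\beta\lambda}{1+\lambda}-1\Big)\E\int_0^\infty e^{-t}\diff L_t\ge\Big(\frac{\beta\lambda}{1+\lambda}-1\Big)e^{-(1+\lambda)b/c}.
\]
We also have $v_{b^*}(x)\ge\E\,J(0;X^{(n)})$. Apply Lemma \ref{linear}, and let $n$, $c$ and $\lambda$ tend to infinity in this order. This proves the first inequality. The second follows from $\beta\log\beta>\beta-1$.
\end{proof}

Theorem \ref{main} concerns the worst case. In any single model, the value with perfect foresight can be written down exactly.

\begin{proposition}\label{prophet}
Let $T:=q^{-1}\log\beta$. For every $X\in\mathcal D$,
\[
J^*(X)=q\int_0^\infty e^{-qt}\Big[\delta t-\sup_{r\le t+T}\big(\delta(r\wedge t)-X_r\big)^+\Big]\diff t-\beta q\int_0^Te^{-qt}\sup_{r\le t}X_r^-\,\diff t .
\]
Under Assumption \ref{ass}, $V_w=\E\,J^*(X)$ for all $w\ge T$.
\end{proposition}

\begin{proof}
Let $\widehat X_t:=\inf_{t\le r\le t+T}X_r$. The expression in square brackets equals
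\[
G_t:=\min\Big\{t,\inf_{r\le t+T}\big[X_r+(t-r)^+\big]\Big\}=\min\Big\{t,\inf_{r\le t}\big[\widehat X_r+t-r\big]\Big\}.
\]
Since $\beta e^{-T}=1$,
\[
J(L;X)=\int_0^\infty e^{-t}\big(L_t-R^L_{t+T}\big)\diff t-\beta\int_0^Te^{-t}R^L_t\,\diff t .
\]
For $r\le t+T$ we have $L_t-R^L_{t+T}\le X_r+L_t-L_r\le X_r+(t-r)^+$. Thus every dividend path satisfies
\begin{equation}\label{two}
L_t-R^L_{t+T}\le G_t\quad(t\ge0),\qquad R^L_t\ge\sup_{r\le t}X_r^-\quad(t\le T).
\end{equation}
Both sides of the asserted formula are Lipschitz in $X$ for the uniform norm. It therefore suffices to attain equality in \eqref{two} when $X$ is a step path.

In that case $G\le\widehat X$. The function $G$ has slope $1$ while $G<\widehat X$ and slope $0$ while $G=\widehat X$, and each of its jumps is downward and lands on $\widehat X$. Write $G=L-I$, where $L$ is a dividend path and $I$ is nondecreasing and piecewise constant with $I_0=\widehat X_0^-$. Put $I_t:=I_0$ for $t<0$. We claim that
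\begin{equation}\label{claim}
L_r-I_{r-T}\le X_r,\qquad r\ge0 .
\end{equation}
If $I$ is constant on $[r-T,r]$, the left side is $G_r\le X_r$. Otherwise, let $t$ be the first jump of $I$ in $]r-T,r]$. Then $\widehat X$ jumps down at $t$, so $\widehat X_t=X_{t+T}$ and $\widehat X$ is nonincreasing on $[t,t+T]$. On this interval $G=\widehat X$ and $L$ is constant. As $t\le r<t+T$, the left side of \eqref{claim} equals $G_{t-}\le\widehat X_{t-}\le X_r$.

By \eqref{claim}, $R^L_{t+T}\le I_t$, which gives the first equality in \eqref{two}. It also gives $R^L_T\le I_0$, which settles the second if $I_0=0$. If $I_0>0$, choose $r_0\le T$ with $X_{r_0}=-I_0$. Then $G_0=\widehat X_0$ and $\widehat X$ is nonincreasing on $[0,r_0]$, so $L=0$ there. The second equality follows on $[0,r_0]$, and on $[r_0,T]$ both of its sides equal $I_0$.

Finally, Theorem \ref{minimax} provides rules with foresight $T$ and arbitrarily small regret. Hence $V_w=\E\,J^*(X)$ for $w\ge T$.
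\end{proof}

\begin{remark}\label{levy}
Let $X\in\mathcal S_x$ have mean increment $\mu$ per unit of time. Let $U$ be the process $(X_t-\delta t)$ reflected at zero, which is the controlled surplus of \cite{PYY} for $b=0$. Let $\mathcal M$ be an independent copy of the process $t\mapsto\sup_{r\le t}(x-X_r)$. Splitting the supremum in Proposition \ref{prophet} at $r=t$ gives
\[
V_\infty=x+\frac\mu q-q\int_0^\infty e^{-qt}\,\E\big[U_t\vee\mathcal M_T\big]\diff t-\beta q\int_0^Te^{-qt}\,\E(\mathcal M_t-x)^+\diff t .
\]
Subtracting $v_{b^*}(x)$ gives the largest improvement that foresight allows in that particular model.
\end{remark}

\section{Numerical Examples}\label{sec_num}

We evaluate the constants for the parameters used in \cite{PYY}, namely $q=0.05$, $\beta=1.5$ and $\delta=1$. Here $T\approx8.11$ and $C(0,\infty)=4/27$. The first row of the table is the largest possible gain from foresight of length $z$. The second is the largest further gain from perfect foresight, which is also the minimax regret with foresight $z$. The third is the length of the initial full-rate period in the corresponding schedule.

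\begin{center}
\begin{tabular}{l|ccccc}
$z$ & $0$ & $1$ & $2$ & $4$ & $T$\\ \hline
$\sup\,(V_z-V_0)$ & $0$ & $0.88$ & $1.56$ & $2.43$ & $2.96$\\
$\sup\,(V_\infty-V_z)$ & $2.96$ & $2.34$ & $1.79$ & $0.89$ & $0$\\
$a^*/q$ for $(u,w)=(z,\infty)$ & $0$ & $0.38$ & $0.68$ & $1.03$ & --
\end{tabular}
\end{center}

The first row is approached by large claims arriving at the Poisson rate $0.1$. The schedule of Remark \ref{shape} restarts at the rate $8/27$ after each injection and grows like $e^{0.15t}$ until it reaches $1$. Up to the error in \eqref{approx}, the resulting rule loses at most $80/27\approx2.96$ on every path. By Proposition \ref{threshold}, the worst-case loss of any fixed threshold is at least $10$.

\section{Conclusions}\label{sec_conc}

We found the largest amount by which foresight of a given length can raise the optimal value of \cite{PYY}. The same bound holds for all c\`adl\`ag surplus processes with finite expected injection costs, and Cram\'er--Lundberg processes already approach it. We also found the best constant for any two lengths of foresight, and the minimax regret of model-free rules.

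Two restricted questions are not settled here. The extremal processes have negative mean, so the best constant for spectrally negative models under a net profit condition may be smaller. For $u>0$ the extremal processes are not L\'evy processes, so the best bound on $V_w-V_u$ within $\mathcal S_x$ may also be smaller.

\end{document}
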